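# An Exponential Round Hierarchy for Interactive Distribution Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

An IP distribution tester draws a few samples from a distribution over $n$ elements and talks to an untrusted prover in order to verify a property of the distribution. Chiesa and Gur (ITCS 2018) showed that one private-coin round can be exponentially stronger than any number of public-coin rounds.

We show that their separation is the first level of an infinite hierarchy. For every constant $r$ there is a property that can be verified in $r$ rounds with $O(1)$ samples and $O(\log n)$ communication, whereas $r-1$ rounds require complexity $n^{\Omega(1/r)}$. The lower bound holds even if the tester may send messages of any length and may add any number of public-coin rounds. Thus the Babai–Moran collapse, which holds for proofs of proximity for functions, fails at every level for distributions. The same property needs $\Omega(n)$ samples without a prover, which raises the public-coin lower bound of Chiesa and Gur from $\tilde\Omega(\sqrt n)$ to $\Omega(n)$.

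We also show that the exponent $\Theta(1/r)$ is optimal: any constant-sample tester with $r$ rounds can drop a round at a cost of $n^{O(1/r)}$ times a polynomial in its communication.

**Keywords:** distribution testing; interactive proofs; round complexity

## 1 Introduction

A distribution tester receives independent samples from an unknown distribution $\mathcal D$ over a domain $\Omega_n$ of size $n$. It must accept if $\mathcal D$ has a property $\Pi$ and reject if $\mathcal D$ is far from $\Pi$. Since this usually takes polynomially many samples, Chiesa and Gur [CG18] proposed letting the tester consult a prover who knows $\mathcal D$ but cannot be trusted. They called such a tester an *IP distribution tester*, and an *AM distribution tester* if all its messages are fresh random strings.

Their strongest separation [CG18, Theorem 6.1] is between these two models. It gives a property with a one-round IP tester that uses $O(1)$ samples and $O(\log n)$ communication, while every AM tester with communication $c$ and $s$ samples has $c\cdot s=\tilde\Omega(\sqrt n)$. So the first message that depends on the samples can bring exponential savings.

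In this work we ask whether the second such message, or the $r$-th, can do so again. For proofs of proximity for *functions* the answer is no. There, any constant number of rounds collapses to one at polynomial cost [GS86; BM88; RVW13]. For distributions we show that the answer is yes for every $r$, and we determine how large the savings can be. Throughout the introduction the proximity parameter is $\varepsilon=1/10$.

### 1.1 A round hierarchy for IP distribution testers

Call a tester's message *private* if it is anything other than a fresh random string. An AM tester sends no private messages, and a $k$-round IP tester sends at most $k$.

**Theorem 1.1** (informal; see Section 3). *For every $1\le r\le\log n-7$ there is a property $\Pi$ of distributions over $\Omega_n$ such that:*

1. *$\Pi$ has an $r$-round IP tester with $O(1)$ samples and communication $O(r\log n)$; yet*
2. *every IP tester for $\Pi$ that sends at most $r-1$ private messages, draws $s$ samples, and receives $p$ bits has $p\cdot s^2=\Omega(n^{1/(r+5)}/r^2)$; and*
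3. *every standard tester for $\Pi$ draws $\Omega(n)$ samples, and every AM tester has $c\cdot s=\Omega(n)$.*

For $r=1$, Items 1 and 3 give the separation of [CG18] with $n$ in place of $\sqrt n$. The main content of the theorem is Item 2 for $r\ge2$. The gap between $r$ and $r-1$ rounds is exponential for constant $r$, and it remains superpolynomial for $r=o(\log n/\log\log n)$. No promise on the input is needed.

Our method also applies to a single natural property at all levels at once. Verifying that a distribution of labeled examples is consistent with a parity decision tree, using $r-1$ private messages, has complexity $n^{\Theta(1/r)}$ up to polylogarithmic factors (Corollary 3.6).

### 1.2 A matching round reduction

The exponent in Item 2 decays with $r$. For testers with constantly many samples this is unavoidable.

**Theorem 1.2** (informal; see Section 5). *For $r\ge2$, every $r$-round IP tester with $s$ samples and communication $c$ can be emulated in $r-1$ rounds with $O(s)$ samples and communication $O(rc^2)\cdot n^{O(s/r)}$.*

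### 1.3 Comparison with earlier work

Herman and Rothblum [HR22; HR23] gave two-message protocols for label-invariant properties, and Herman [Her24] gave public-coin ones. For properties decidable in bounded depth, the sublinear protocols of [HR24] use a number of rounds that grows with $n$. We know of no earlier result showing that any property of distributions benefits from a second private message.

Canonne et al. [CPSTY25] verify farness from uniformity in one round with $O(1)$ samples. Without a prover this promise problem needs $\Omega(n/\log n)$ samples. Relative to their example, Item 3 removes only the promise and a logarithmic factor.

For functions, Gur and Rothblum [GR17] proved a hierarchy whose gaps at constant levels are polynomial, as they must be. Huang [Hua26] proved a round hierarchy for MA communication complexity, where the rounds are between two honest players and the prover speaks once.

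| Gap between | Distributions | Functions |
|---|---|---|
| private and public coins | exponential [CG18] | almost none [GS86; RVW13] |
| $r$ and $r-1$ rounds, for constant $r\ge2$ | **exponential (this work)** | at most polynomial [BM88; RVW13] |

Table 1: The power of interaction in proofs of proximity.

We do not settle the question in [CG18] of a weak round hierarchy among AM testers. We also leave open whether testers with more samples admit a hierarchy whose exponent is independent of $r$.

### 1.4 Techniques

#### 1.4.1 Upper bound

A sample is a labeled vector $(z,b)$, and the property says that $b$ is computed from $z$ by a shallow decision tree with linear queries. The tester keeps its sample hidden and answers the prover's queries about $z$, one per round. At the end the prover must predict $b$.

#### 1.4.2 Lower bound

This protocol is a form of pointer chasing, and our analysis borrows the level-by-level induction from that subject [NW93; MNSW98]. Communication lower bounds do not suffice on their own, however. The tester can afford to send all its samples, and it may check something unrelated to the tree. We need a cheating prover against *every* tester with fewer private messages.

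**Sparse no-instances.** Our no-instances are uniform over random lists. A list is long enough that no tree fits it, but it is very sparse in the domain.

**The cheating prover.** Suppose that the tester has one sample. The prover invents a random tree and behaves as though it were the true one. As long as the tester reveals little about its sample, a pointer-chasing argument shows that it cannot detect the lie. Once it reveals a lot, the prover can find the sample in the sparse list. The prover then switches to a tree that fits both the sample and everything said so far.

**Many samples.** We split the domain into independent blocks, so that no block is likely to receive two samples, and apply a hybrid argument over the blocks.

#### 1.4.3 Round reduction

The samples contain $s\log n$ bits, so a typical round reveals about $s\log n/r$ of them. As in message compression [HJMR10], such a message can be selected from a short public list of candidates. The prover answers all the candidates in advance. As in [BM88], a longer list can safely be announced a round early. Du et al. [DDTZ26] use a related idea to make one-round differentially private protocols public-coin.

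### 1.5 Organization

Section 2 fixes the model. Section 3 proves the hierarchy theorem from a simulation lemma, which is proved in Section 4. Section 5 proves the round reduction and depends only on Section 2.

## 2 Preliminaries

**Notation.** We write $\Delta(\Omega)$ for the set of distributions over $\Omega$ and $d_{\mathsf{TV}}$ for total variation distance. A distribution $\mathcal D$ is *$\varepsilon$-far* from $\Pi\subseteq\Delta(\Omega)$ if $d_{\mathsf{TV}}(\mathcal D,\Pi)\ge\varepsilon$. The symbol $\log$ has base 2. Mutual information and KL divergence are measured in nats.

**IP distribution testers.** A tester $T$ draws $X\sim\mathcal D^s$, exchanges messages with a prover, and accepts or rejects. The prover knows $\mathcal D$ but sees neither $X$ nor the tester's coins. Both parties are computationally unbounded. The *value* $\mathrm{val}_T(\mathcal D)$ is the maximum acceptance probability over all provers, and some deterministic prover attains it.

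Following [CG18], $T$ is an *IP tester* for $\Pi$ with proximity parameter $\varepsilon$ if its value is at least $2/3$ on $\Pi$ and at most $1/3$ on distributions $\varepsilon$-far from $\Pi$. We write $c$ for the total communication and $p$ for the number of bits sent by the prover, and we take $c,p,s\ge1$.

**Rounds and private messages.** The order, lengths, and types of the messages are fixed in advance. A tester's message is of *public* type if it is a fresh uniformly random string, and of *private* type otherwise. An $r$-round transcript has the form $m_1,a_1,\dots,m_r,a_r$, where the tester sends the $m_j$. Messages may be empty.

**Transcripts.** A *prefix* is an initial sequence of whole messages. Let $T(\tau\mid X)$ be the probability that the tester, holding $X$ and given the prover's messages in a prefix $\tau$, sends its own messages in $\tau$. Given $X$ and $\tau$, the law $T(\cdot\mid\tau,X)$ of its next message or decision does not depend on the prover's strategy.

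Fix $\mathcal D$. For a complete transcript define
$$W(\tau):=\sum_X\mathcal D^s(X)\,T(\tau\mid X)\,T(\text{accept}\mid\tau,X). \tag{1}$$
For a proper prefix, let $W(\tau):=\sum_mW(\tau m)$ if the tester speaks next, and $W(\tau):=\max_aW(\tau a)$ if the prover does. By backward induction, $\mathrm{val}_T(\mathcal D)=W(\emptyset)$.

**Parallel repetition.** We recall the standard argument.

**Fact 2.1.** *If $t$ independent copies of $T$ run in parallel, then all of them accept with probability at most $\mathrm{val}_T(\mathcal D)^t$. A majority vote reduces the errors of an IP tester to $2^{-\Omega(t)}$.*

*Proof.* For the conjunction of the copies, the quantity (1) is a product over the copies. Sums and maxima preserve this product form, which proves the first statement.

For the second, completeness follows from Hoeffding's inequality. For soundness take $t=10k$. Any $k$ given copies all accept with probability at most $3^{-k}$, because a prover can simulate the other copies. Hence $5k$ or more accept with probability at most $3^{-k}\binom{10k}{k}/\binom{5k}{k}\le(5/6)^k$. □

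## 3 A round hierarchy for IP distribution testers

**Theorem 3.1.** *For all sufficiently large $n$ and every $1\le r\le\log n-7$, there is a property $\Pi\subseteq\Delta(\Omega_n)$ such that the following hold, with absolute implied constants.*

1. *For every $\varepsilon\in(0,1]$, $\Pi$ has an $r$-round IP tester with perfect completeness, $O(1/\varepsilon)$ samples, and communication $O(r\log(n)/\varepsilon)$.*
2. *For $\varepsilon\le1/10$, every IP tester for $\Pi$ with at most $r-1$ private messages has $p\cdot s^2=\Omega(n^{1/(r+5)}/r^2)$.*
3. *For $\varepsilon\le1/10$, every standard tester for $\Pi$ has $s=\Omega(n)$, and every AM tester has $c\cdot s=\Omega(n)$.*

We define $\Pi$ and prove Item 1 in Section 3.1. Items 2 and 3 are proved in Sections 3.2 and 3.3.

### 3.1 Upper bound via one-sample games

A *game* $G$ is a deterministic tester that draws one sample. A deterministic prover strategy *wins on $x$* if the tester accepts when its sample is $x$. We require every strategy to win on some element. Define $\Pi(G):=\{\mathcal D:\mathrm{val}_G(\mathcal D)=1\}$.

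**Observation 3.2.** *For every $\mathcal D$, we have $d_{\mathsf{TV}}(\mathcal D,\Pi(G))=1-\mathrm{val}_G(\mathcal D)$.*

*Proof.* A strategy that always wins under $\mathcal D'$ loses under $\mathcal D$ with probability at most $d_{\mathsf{TV}}(\mathcal D,\mathcal D')$. Conversely, take an optimal strategy for $\mathcal D$ and move all the mass on which it loses to an element on which it wins. The resulting distribution is in $\Pi(G)$. □

Let $\mathbb F$ be the field with $q$ elements, let $d\ge2$, and put $\mathcal X:=\mathbb F^d\times\{0,1\}$.

**Definition 3.3** (trees). *The nodes of level $j\in[r]$ are the elements of $\mathbb F^j$. A* tree *$\sigma$ assigns a vector $\sigma(v)\in\mathbb F^d$ to each node of level less than $r$, and a bit $\sigma(v)$ to each node of level $r$. The* path *of $x=(z,b)\in\mathcal X$ is given by*
$$v_1:=z_1,\qquad v_{j+1}:=\big(v_j,\langle\sigma(v_j),z\rangle\big).$$
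*We put $\sigma[z]:=\sigma(v_r)$, and say that $x$* agrees *with $\sigma$ if $\sigma[z]=b$.*

**Construction 3.4** (tree game). *The domain is $\mathbb F\times\mathcal X$. The tester holds a sample $(i,z,b)$, and we call $i$ its* block.

1. Tester: start the path. *Send $(i,z_1)$.*
2. Both parties: follow the path. *For $j=1,\dots,r-1$, the prover sends $a_j\in\mathbb F^d$ and the tester replies with $\langle a_j,z\rangle$.*
3. Prover: predict the label. *Send a bit. The tester accepts if it equals $b$.*

This game has $r$ rounds. Its strategies are exactly the *forests* $(\sigma^{(i)})_{i\in\mathbb F}$, and a forest wins on $(i,x)$ if and only if $x$ agrees with $\sigma^{(i)}$.

For Theorem 3.1, set $d:=r+4$ and let $q$ be the largest power of two with $2q^{r+5}\le n/2$. Then $q\ge2$ and $q\ge n^{1/(r+5)}/3$.

For Item 3 we add a second game. Let $w:=\lceil\log n\rceil$ and $B:=\lfloor n/(4w)\rfloor$. The binary entropy function satisfies $H(1/10)<1/2$. So, by the Gilbert–Varshamov bound, there is a linear code $C\subseteq\mathbb F_2^w$ of dimension at most $w/2$ whose dual has distance greater than $w/10$. In the *code game*, the tester holds $(i,k,b)\in[B]\times[w]\times\{0,1\}$ and sends $i$. The prover names a codeword $y\in C$ and wins if $y_k=b$.

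Each of the two domains has at most $n/2$ elements, so we place them disjointly in $\Omega_n$. Let $G$ be the game in which the tester's first message also says which part contains its sample, and the corresponding game is played. Messages are padded to common lengths, and leftover elements count as wins. We set $\Pi:=\Pi(G)$. On a distribution supported in one part, $G$ has the value of that part's game.

*Proof of Item 1.* The game $G$ has $r$ rounds and communication $O(r\log n)$. Run $\lceil2/\varepsilon\rceil$ copies in parallel, and accept if all of them accept.

- *Completeness.* If $\mathcal D\in\Pi$, then some strategy wins every copy with probability 1.
- *Soundness.* If $\mathcal D$ is $\varepsilon$-far from $\Pi$, then Observation 3.2 and Fact 2.1 bound the acceptance probability by $(1-\varepsilon)^{2/\varepsilon}<1/3$. □

For $r\ge2$, the prover can save a round by attaching the $q$ relevant leaf labels to $a_{r-1}$. Hence for constant $r\ge 2$ and constant $\varepsilon$, the bound in Item 2 is tight for $\Pi$ up to a constant factor.

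### 3.2 Lower bound for fewer private messages

For a tree $\sigma$, let $\mathcal D_\sigma$ be the law of $(z,\sigma[z])$ for uniform $z$. For a list $S\in\mathcal X^K$, let $\mathcal U_S$ be the law of a uniformly chosen entry. We define two random distributions over $\mathbb F\times\mathcal X$, each giving mass $1/q$ to every block.

- In $\mathcal D_{\mathsf{yes}}$, block $i$ carries $\mathcal D_{\sigma^{(i)}}$, for independent uniform trees $\sigma^{(i)}$.
- In $\mathcal D_{\mathsf{no}}$, block $i$ carries $\mathcal U_{S^{(i)}}$, for independent uniform lists $S^{(i)}\in\mathcal X^K$.

**Lemma 3.5** (simulation). *Let $q$ be a prime power, $d\ge2$, and $r,K\ge1$. Let $T$ draw $s$ samples, receive $p$ bits, and send at most $r-1$ private messages. Put $\delta:=2\sqrt{rp/q}+4r/q$. Then*
$$\mathbb E\,\mathrm{val}_T(\mathcal D_{\mathsf{no}})\ \ge\ \mathbb E\,\mathrm{val}_T(\mathcal D_{\mathsf{yes}})-\frac{s^2}{q}-s\delta-rKq^{3-d}.$$

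We prove the lemma in Section 4, and first deduce the lower bound from it.

*Proof of Item 2.* Let $u:=r^2ps^2/q$. It suffices to show that $u>1/400$. Suppose otherwise, so that $q\ge400$, and set $K:=16rq^r$.

Since $d\le5r$, the logarithm of the number of trees is at most
$$q^r+2q^{r-1}d\log q\le2rq^r=K/8.$$
So there are at most $2^{qK/8}$ forests. A fixed forest loses on each of the $qK$ list entries independently with probability $1/2$. By Hoeffding's inequality, it loses on less than a quarter of them with probability at most $e^{-qK/8}$. By a union bound and Observation 3.2, $\mathcal D_{\mathsf{no}}$ is $1/4$-far from $\Pi$ except with probability $(2/e)^{qK/8}<1/10$. Soundness therefore gives
$$\mathbb E\,\mathrm{val}_T(\mathcal D_{\mathsf{no}})\le1/3+1/10<1/2.$$

On the other hand, $\mathcal D_{\mathsf{yes}}$ is always in $\Pi$. Completeness and Lemma 3.5 give
$$\mathbb E\,\mathrm{val}_T(\mathcal D_{\mathsf{no}})\ge 2/3-u-(2\sqrt u+4u)-16u>1/2,$$
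a contradiction. □

### 3.3 Linear lower bound for public coins

Here we use the standard link between dual distance and bounded independence.

*Proof of Item 3.* Given words $y^{(1)},\dots,y^{(B)}\in\mathbb F_2^w$, consider the law of $(i,k,y^{(i)}_k)$ for uniform $(i,k)$. If the words are independent uniform codewords of $C$, this distribution is in $\Pi$. If they are independent uniform strings, then by Observation 3.2 it is $1/10$-far from $\Pi$, except with probability at most
$$2^{Bw/2}\cdot2^{(H(1/10)-1)Bw}=o(1).$$

Any set of at most $w/10$ coordinates of a uniform codeword is uniformly distributed. So the samples have the same law in the two experiments, conditioned on no index $i$ appearing more than $w/10$ times. Let $\eta:=2^{-20}/(10e)$ and $h:=\lfloor w/10\rfloor+1$. If $s\le\eta Bw$, this condition fails with probability at most
$$B\binom shB^{-h}\le B(10e\eta)^{w/10}=B\,2^{-2w}=o(1).$$
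Hence a standard tester needs more than $\eta Bw=\Omega(n)$ samples.

Finally, an AM tester with communication $c$ and $s$ samples, with any number of rounds, can be emulated by a standard tester with $O(cs)$ samples [CG18, Lemma 6.6]. Thus $cs=\Omega(n)$. □

### 3.4 One property for all levels

Let $\mathsf{PDT}_m$ consist of the distributions over $\mathbb F_2^m\times\{0,1\}$ that are supported on the graph of some parity decision tree of depth $\lfloor m/2\rfloor$. Here $n=2^{m+1}$.

**Corollary 3.6.** *Let $m$ be sufficiently large, $1\le r\le m/20$, and $\varepsilon=1/10$. Among IP testers for $\mathsf{PDT}_m$ with at most $r-1$ private messages, the minimum of $c+s$ is $n^{\Theta(1/r)}$, up to $\mathrm{polylog}(n)$ factors.*

*Proof.* For the upper bound, the prover reveals the relevant part of its tree as $r$ successive subtrees of depth at most $\lceil m/(2r)\rceil$, the last with its leaf labels. After each of the first $r-1$ subtrees, the tester reports where its sample exits. At the end it checks the label. This is a game whose property is $\mathsf{PDT}_m$ and whose communication is $O(rm2^{m/(2r)})$. Constantly many parallel copies suffice.

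For the lower bound, let $\ell:=\lfloor m/(20r)\rfloor$ and take
$$q:=2^\ell,\qquad d:=\lfloor m/\ell\rfloor-1,\qquad K:=2^{\lceil0.6m\rceil}.$$
Embed $\mathbb F^{d+1}$ in $\mathbb F_2^m$ by an $\mathbb F_2$-linear map. Every forest is then computed by a parity decision tree of depth $(r+1)\ell\le m/2$, so $\mathcal D_{\mathsf{yes}}\in\mathsf{PDT}_m$.

There are at most $2^{(m+1)2^{m/2}}\le2^{K/8}$ parity decision trees of depth $\lfloor m/2\rfloor$. As in Section 3.2, $\mathcal D_{\mathsf{no}}$ is therefore $1/4$-far from $\mathsf{PDT}_m$ with probability $1-o(1)$. Since $q^d\ge2^{m-2\ell}$, we also have $rKq^{3-d}\le2r\,2^{-0.15m}=o(1)$. Lemma 3.5 now forces $s^2/q+s\delta=\Omega(1)$, and hence $rps^2=\Omega(q)=\Omega(2^{m/(40r)})$. □

## 4 Proof of the simulation lemma

A *lazy tester of rate $\alpha$* begins with a secret coin toss. With probability $\alpha$ it is *active* and draws one sample from a distribution over $\mathcal X$. Otherwise it draws none. We reduce Lemma 3.5 to the following statement.

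**Lemma 4.1.** *Let $T$ be a lazy tester of rate $\alpha$ that receives $p$ bits and sends at most $r-1$ private messages. For a uniform tree $\sigma$ and a uniform list $S\in\mathcal X^K$,*
$$\mathbb E_S\,\mathrm{val}_T(\mathcal U_S)\ \ge\ \mathbb E_\sigma\,\mathrm{val}_T(\mathcal D_\sigma)-\alpha\delta-rKq^{2-d}.$$

*Proof of Lemma 3.5.* Let $T'$ behave like $T$, except that if two samples share a block, it runs the interaction on fixed dummy samples and rejects. On every distribution that gives each block mass $1/q$, the values of $T$ and $T'$ differ by at most $s^2/(2q)$.

Pass from $\mathcal D_{\mathsf{yes}}$ to $\mathcal D_{\mathsf{no}}$ by replacing one block at a time. Consider the step for block $i$, and condition on the trees and lists of all other blocks. These are independent of $\sigma^{(i)}$ and $S^{(i)}$.

As a tester of block $i$ alone, $T'$ is lazy. Indeed, it can choose the $s$ block indices itself and generate the samples from the other blocks itself. It needs a sample from block $i$ only if the indices are distinct and include $i$, and then it needs exactly one. Its rate is at most $s/q$, and its messages keep their lengths and types.

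By Lemma 4.1, the step lowers the expected value of $T'$ by at most $s\delta/q+rKq^{2-d}$. Summing over the $q$ steps, and adding $s^2/(2q)$ at each end, proves the lemma. □

### 4.1 The cheating prover

Fix a lazy tester $T$ as in Lemma 4.1. By appending empty messages, assume that exactly $r-1$ of its messages are designated private. For each tree $\sigma$, fix a deterministic prover $P_\sigma$ that is optimal for $\mathcal D_\sigma$ and is defined on all prefixes.

In the rest of Section 4, $T(\tau\mid x)$ refers to the tester conditioned on being active with sample $x$. Define
$$\mu_\tau(x):=\frac{T(\tau\mid x)}{\sum_{x'\in\mathcal X}T(\tau\mid x')},$$
with $\mu_\tau:=0$ if the denominator vanishes. The set of points *exposed* by $\tau$ is
$$\mathsf{Ex}(\tau):=\{x:\ \mu_{\tau'}(x)>q^{-2}\text{ for some prefix }\tau'\text{ of }\tau\},$$
where $\tau'=\tau$ is allowed. Initially $\mu$ is uniform and nothing is exposed. Prover messages and public messages leave $\mu$ unchanged, and each private message exposes at most $q^2$ points. Hence
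$$|\mathsf{Ex}(\tau)|\le rq^2. \tag{2}$$

In an execution with sample $x$, let $\tau^*$ be the shortest prefix that exposes $x$, or the complete transcript if there is none.

In the *reference experiment*, $\sigma$ and $x\in\mathcal X$ are uniform and independent, and the active tester with sample $x$ interacts with $P_\sigma$. Let $A$ be the event that $x$ agrees with $\sigma$, so $\Pr[A]=1/2$. The next lemma, proved in Section 4.2, says that the tester learns little about $A$ up to the moment its sample is exposed.

**Lemma 4.2.** *In the reference experiment, $\mathbb E\,\big|\Pr[A\mid x,\tau^*]-\tfrac12\big|\le\delta$.*

**Construction 4.3** (cheating prover). *The prover knows the list $S$.*

1. Invent a tree. *Choose a uniform tree $\sigma$. Follow $P_\sigma$ as long as no entry of $S$ is exposed.*
2. Guess the sample. *At the first prefix $\tau$ that exposes an entry of $S$, let $\hat x$ be the first exposed entry.*
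3. Switch trees. *Choose $\sigma'$ uniformly among the trees such that $\hat x$ agrees with $\sigma'$ and $P_{\sigma'}$ is consistent with $\tau$. If there are none, let $\sigma':=\sigma$. Follow $P_{\sigma'}$ until the end.*

*Proof of Lemma 4.1.* We compare the cheating prover with an *ideal* prover, which is told whether the tester is active and, if so, its sample $x$. The ideal prover follows Construction 4.3 with the list $(x)$ if the tester is active, and with the empty list otherwise.

*The cheating prover is close to the ideal one.* Run both with the same randomness, on a uniform list $S$. Call the entries of $S$ at positions that the tester did not sample *decoys*. The two executions coincide unless the complete ideal transcript exposes a decoy. The decoys are uniform and independent of the ideal execution. By (2), this happens with probability at most $Krq^2/|\mathcal X|\le rKq^{2-d}$.

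*The ideal prover is close to the honest one.* In the *honest* execution, $\sigma$ is uniform, the input is $\mathcal D_\sigma$, and the prover is $P_\sigma$. The acceptance probability is $\mathbb E_\sigma\mathrm{val}_T(\mathcal D_\sigma)$. If the tester is inactive, the honest and ideal executions have the same law.

Suppose that the tester is active. In the ideal execution, $x$ is uniform and independent of the invented tree, so $(x,\tau^*)$ has its law from the reference experiment. The honest execution is the reference experiment conditioned on $A$. The honest law of $(x,\tau^*)$ thus has density $2\Pr[A\mid x,\tau^*]$ with respect to the ideal law. By Lemma 4.2, the two laws are within total variation distance $\delta$.

Now fix a value of $(x,\tau^*)$ that has positive probability in the honest execution. Given this value, the honest tree is uniform among the trees with which $x$ agrees and whose prover is consistent with $\tau^*$. If any messages remain, this is exactly the law of the ideal prover's new tree. The tester's behavior given $(x,\tau^*)$ is also the same in both executions. So the two continuations have the same law, and the acceptance probabilities of the active tester differ by at most $\delta$.

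The tester is active with probability $\alpha$, and the lemma follows. □

### 4.2 Pointer chasing before exposure

We now prove Lemma 4.2. All probabilities refer to the reference experiment. The idea is that before the $j$-th private message, the prover cannot predict the $j$-th node on the sample's path. The tester therefore knows little about that node's query, and one more message cannot answer the query without exposing the sample.

**Stages.** For $j<r$, let $\tau_j$ be the prefix just before the $j$-th private message, and let $\tau_j^+$ be the prefix just after it. Let $\tau_r=\tau_r^+$ be the complete transcript. The prefixes $\tau_j^+$ and $\tau_{j+1}$ have the same $\mu$ and the same exposed set.

Let $J$ be the least $j<r$ with $x\in\mathsf{Ex}(\tau_j^+)$, or $r$ if there is none. Then $\tau^*=\tau_J^+$, and $J\ge j$ if and only if $x\notin\mathsf{Ex}(\tau_j)$.

**Independence.** Let $\sigma_k$ denote all labels of level $k$, and $\sigma_{<k}$ all labels of levels $1,\dots,k-1$. Let $v_1,\dots,v_r$ be the path of $x=(z,b)$. The node $v_k$ is determined by $(x,\sigma_{<k})$.

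The joint probability of $\sigma$, $x$, and a prefix $\tau$ is proportional to $T(\tau\mid x)\cdot\mathbf 1[P_\sigma\text{ is consistent with }\tau]$. This product form gives two facts.

- **(a)** Given $(\tau_j,\sigma_{<k})$, the sample $x$ has law $\mu_{\tau_j}$ and is independent of $\sigma$. The same holds with $\tau_j^+$ in place of $\tau_j$.
- **(b)** The law of $\sigma$ given $(x,\tau_j^+,\sigma_{<k})$ equals its law given $(x,\tau_j,\sigma_{<k})$.

**Information.** Put $I_k:=I(\sigma_k;\tau_r\mid\sigma_{<k})$. The sample and the tester's coins are independent of $\sigma$, and together with the prover's $p$ bits they determine $\tau_r$. Hence
$$\sum_{k=1}^rI_k=I(\sigma;\tau_r)\le p. \tag{3}$$

**Light nodes.** For a node $v$ of level $j$, let $\lambda_j(v)$ be the $\mu_{\tau_j}$-mass of the points outside $\mathsf{Ex}(\tau_j)$ whose paths pass through $v$. It is determined by $(\tau_j,\sigma_{<j})$. Define the event
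$$L_j:=\{J\ge j\ \text{ and }\ \lambda_j(v_j)\le2/q\},$$
which is determined by $(x,\tau_j,\sigma_{<j})$. The event $L_1$ always holds, since $\mu_{\tau_1}$ is uniform and $v_1=z_1$.

For $j\le k$, let $\gamma_{j,k}$ be the total variation distance from uniform of the law of the label $\sigma(v_k)$ given $(x,\tau_j,\sigma_{<k})$.

**Claim 4.4.** *For $1\le j\le k\le r$, we have $\mathbb E[\mathbf 1_{L_j}\gamma_{j,k}^2]\le I_k/q$.*

*Proof.* Condition on $(\tau_j,\sigma_{<k})$. For a node $v$ of level $k$, let $\kappa_v$ be the KL divergence of the conditional law of $\sigma(v)$ from uniform. By (a) and Pinsker's inequality, $\gamma_{j,k}^2\le\kappa_{v_k}/2$.

Let $v'$ be the ancestor of $v$ at level $j$. The conditional probability that $L_j$ holds and $v_k=v$ is zero if $\lambda_j(v')>2/q$. Otherwise, by (a), it is at most $\lambda_j(v')\le2/q$. So the conditional expectation of $\mathbf 1_{L_j}\gamma_{j,k}^2$ is at most $\frac1q\sum_v\kappa_v$.

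By subadditivity of entropy, $\sum_v\kappa_v$ is at most the divergence of the conditional law of $\sigma_k$ from uniform. Since $\sigma_k$ is uniform and independent of $\sigma_{<k}$, the expectation of this divergence is $I(\sigma_k;\tau_j\mid\sigma_{<k})\le I_k$. □

The next claim uses the second-moment calculation behind the leftover hash lemma [ILL89].

**Claim 4.5.** *For $j<r$, we have $\Pr[L_j\wedge(J>j)\wedge\neg L_{j+1}]\le\sqrt{I_j/q}+4/q$.*

*Proof.* For $z',a\in\mathbb F^d$ and $y\in\mathbb F$, define
$$\nu(z'):=\sum_{b':\,(z',b')\notin\mathsf{Ex}(\tau_j^+)}\mu_{\tau_j^+}(z',b'),\qquad \nu_a(y):=\sum_{z':\,\langle a,z'\rangle=y}\nu(z').$$
Then $\nu(z')\le2q^{-2}$, and $\nu$ has total mass $\theta\le1$. Call $a$ *bad* if $x\notin\mathsf{Ex}(\tau_j^+)$ and $\nu_a(\langle a,z\rangle)>2/q$.

For $a=\sigma(v_j)$, every point $(z',b')$ whose path passes through $v_{j+1}$ satisfies $\langle a,z'\rangle=\langle a,z\rangle$. Hence $\lambda_{j+1}(v_{j+1})\le\nu_a(\langle a,z\rangle)$. The event in the claim therefore implies that $L_j$ holds and $\sigma(v_j)$ is bad.

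Both $L_j$ and the set of bad vectors are determined by $(x,\tau_j^+,\sigma_{<j})$. By (b), the probability in the claim is thus at most
$$\mathbb E[\mathbf 1_{L_j}\gamma_{j,j}]+\Pr[a\text{ is bad}],$$
where $a$ is now uniform and independent of the experiment. The first term is at most $\sqrt{I_j/q}$ by Claim 4.4.

For the second term, condition on $\tau_j^+$. If $\nu_a(y)>2/q$, then $(\nu_a(y)-\theta/q)^2\ge\nu_a(y)^2/4\ge\nu_a(y)/(2q)$. Using (a), the conditional probability that $a$ is bad equals
$$\mathbb E_a\sum_{y:\,\nu_a(y)>2/q}\nu_a(y)\ \le\ 2q\,\mathbb E_a\sum_y\Big(\nu_a(y)-\frac\theta q\Big)^2=2q\Big(1-\frac1q\Big)\sum_{z'}\nu(z')^2\ \le\ \frac4q .$$
The equality holds because two distinct vectors have the same inner product with $a$ with probability $1/q$. □

*Proof of Lemma 4.2.* If $L_J$ fails, then since $L_1$ holds, the event of Claim 4.5 occurs for some $j<r$. By (3) and Cauchy–Schwarz,
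$$\Pr[\neg L_J]\le\sum_{j<r}\Big(\sqrt{I_j/q}+4/q\Big)\le\sqrt{rp/q}+4r/q.$$

The event $J=j$ is determined by $(x,\tau_j^+)$. On this event, conditioning on $(x,\tau^*,\sigma_{<r})$ is the same as conditioning on $(x,\tau_j^+,\sigma_{<r})$. Since $A$ is the event $\sigma(v_r)=b$, fact (b) gives
$$\big|\Pr[A\mid x,\tau^*,\sigma_{<r}]-\tfrac12\big|=\gamma_{J,r}.$$
By Jensen's inequality, the quantity in the lemma is at most $\mathbb E\gamma_{J,r}$. Finally, by Claim 4.4 and (3),
$$\mathbb E\gamma_{J,r}\le\Pr[\neg L_J]+\Big(\sum_{j=1}^r\mathbb E[\mathbf 1_{L_j}\gamma_{j,r}^2]\Big)^{1/2}\le\sqrt{rp/q}+\frac{4r}q+\sqrt{rI_r/q}\le\delta.\qquad\square$$

This completes the proof of Theorem 3.1.

## 5 A round reduction for IP distribution testers

The following theorem shows that no property satisfying Item 1 of Theorem 3.1 can require complexity more than $n^{O(1/r)}\,\mathrm{polylog}(n)$ in $r-1$ rounds, for constant $\varepsilon$.

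**Theorem 5.1.** *Let $r\ge2$. If $\Pi\subseteq\Delta(\Omega_n)$ has an $r$-round IP tester with $s$ samples and communication $c$, then it has an $(r-1)$-round IP tester, for the same proximity parameter, with $O(s)$ samples and communication $O(rc^2)\cdot n^{O(s/r)}$.*

By Fact 2.1, we may assume that the given tester $T$ has errors at most $1/100$. This changes $s$ and $c$ by constant factors.

We first approximate each message of $T$ by a distribution that does not depend on the samples. For a prefix $h$ after which the tester speaks, let
$$\bar T(m\mid h):=\frac{\sum_XT(hm\mid X)}{\sum_XT(h\mid X)},$$
choosing an arbitrary distribution if the denominator vanishes. Round each of the at most $2^c$ numbers $\bar T(m\mid h)/2$ up to a multiple of $2^{-c-1}$, and give the remaining mass to any one message. This yields a distribution $Q(\cdot\mid h)\ge\bar T(\cdot\mid h)/2$ that can be sampled from a seed of $c+1$ bits.

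Define
$$\rho(X,h,m):=\frac{T(m\mid h,X)}{Q(m\mid h)},\qquad R:=\exp\Big(\frac{100(s\ln n+2r)}{r-1}\Big)=O(1)\cdot n^{O(s/r)}.$$
The denominator of $\rho$ is positive whenever $T(hm\mid X)>0$. In an execution of $T$, let $h_j$ be the prefix before $m_j$, and let $\rho_j:=\rho(X,h_j,m_j)$.

**Claim 5.2.** *For every input distribution and every prover, if $j$ is uniform in $\{2,\dots,r\}$ and independent of the execution, then $\Pr[\rho_j>R]\le1/100$.*

*Proof.* Let $\tau$ be the complete transcript. The products of the conditional probabilities telescope, so
$$\prod_{j=1}^r\rho_j\le2^r\,\frac{T(\tau\mid X)}{n^{-s}\sum_{X'}T(\tau\mid X')}\le2^rn^s.$$
For each fixed $j$ we have $\mathbb E[1/\rho_j]\le1$, so the negative part of $\ln\rho_j$ has expectation at most 1. Hence $\sum_j\mathbb E\max\{\ln\rho_j,0\}\le s\ln n+2r$. The claim follows from Markov's inequality. □

**Construction 5.3.** *Let $M:=\lceil100R^2c\rceil$. The new tester draws $X\sim\mathcal D^s$ and proceeds as follows.*

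1. Tester: choose a round to skip. *Pick $j\in\{2,\dots,r\}$ uniformly and announce it in the first message. Run $T$ through the message $m_{j-1}$, and attach $M$ independent uniform seeds to that message.*
2. Prover: answer all candidates. *Send $a_{j-1}$. This fixes $h_j$, and the seeds then determine candidates $m^{(1)},\dots,m^{(M)}$ through the sampler for $Q(\cdot\mid h_j)$. In the same message, send a reply $a^{(t)}$ to each candidate.*
3. Tester: select a candidate. *Let $\omega_t:=\rho(X,h_j,m^{(t)})$ if this is at most $R$, and $\omega_t:=0$ otherwise. Select $t$ with probability $\omega_t/\max\{M,\sum_{t'}\omega_{t'}\}$, and reject with the remaining probability.*
4. Tester: resume. *Continue $T$ from the prefix $h_jm^{(t)}a^{(t)}$, using its conditional laws given $X$. If $j<r$, attach $t$ to the message $m_{j+1}$.*

*Proof of Theorem 5.1.* The new tester has $r-1$ rounds. After its messages are padded to lengths that do not depend on $j$, its communication is $O(rMc)=O(rc^2R^2)$. (We may assume that $r\le c$, since otherwise some round is empty and can simply be deleted.)

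- *Completeness.* Let the prover compute every reply using the honest strategy for $T$. If each index $t$ were weighted by $\omega_t/M$, then averaging over the seeds would give total accepting weight $\Pr[T\text{ accepts}\wedge\rho_j\le R]$. By Claim 5.2, this is at least $0.98$.

  The actual selection probabilities fall short of these weights by a total of $\max\{\frac1M\sum_t\omega_t-1,0\}$. The honest $a_{j-1}$ does not depend on the seeds. So, given $X$ and $h_j$, the $\omega_t$ are independent, with mean at most 1 and variance at most $R$. The expected shortfall is therefore at most $\sqrt{R/M}\le0.1$, and the new tester accepts with probability at least $0.88$.

- *Soundness.* Let $\mathcal D$ be $\varepsilon$-far from $\Pi$, and fix $j$ and a deterministic prover. Let $g$ be a prefix of $T$ that ends with $m_{j-1}$ and is consistent with this prover. It is reached with probability $\beta(g):=\sum_X\mathcal D^s(X)T(g\mid X)$, independently of the seeds.

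  Let $a$ be a reply to $g$, and let $m$ be in the support of $Q(\cdot\mid ga)$. Define $\widehat W(gam)$ as $W(gam)$ was defined in Section 2, but with the sum in (1) restricted to those $X$ with $\rho(X,ga,m)\le R$. Put $Z(a,m):=\widehat W(gam)/Q(m\mid ga)$. Then
  $$0\le Z(a,m)\le R\beta(g),\qquad \mathbb E_{m\sim Q(\cdot\mid ga)}Z(a,m)\le W(ga)\le W(g).$$

  Index $t$ is selected with probability at most $\omega_t/M$. Hence, given the seeds, the probability of reaching $g$ and then accepting is at most
  $$\max_a\frac1M\sum_{t=1}^MZ(a,m_a^{(t)}),$$
  where $m_a^{(t)}$ is the $t$-th candidate after the reply $a$. For each fixed $a$, the summands are independent over the choice of seeds. There are at most $2^c$ choices of $a$. By Hoeffding's lemma and the standard bound on the maximum of subgaussian variables, the expected maximum is at most
  $$W(g)+R\beta(g)\sqrt{c/M}\le W(g)+\beta(g)/10.$$

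  Over the prefixes $g$ consistent with the prover, we have $\sum_g\beta(g)=1$ and $\sum_gW(g)\le\mathrm{val}_T(\mathcal D)\le0.01$. So the new tester accepts with probability at most $0.11$. □
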